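# A Short Proof of Convergence for Reinforcement Learning with Barycentric Interpolators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Munos and Moore showed that value iteration with barycentric interpolation and an approximate model converges to the value function of a continuous-time control problem with exit. We give a self-contained proof of their theorem, under weaker assumptions on the model. The computed values are compared directly with the value function by means of one explicit logarithmic penalty. No theorem on viscosity solutions and no regularity of the value function is used.

## 1 INTRODUCTION

The main theorem of Munos and Moore [MM98] concerns reinforcement learning (RL) in continuous state and time. It says that values updated on a grid, from a model that is inexact and may change at every step, approach the optimal value function as the grid is refined. Its proof rests on four outside results: the convergence theorem of [BS91], a strong comparison principle, the continuity of the value function (for these two, see [BP90, Bar94]), and the weak contraction theorem of [Mun98]. Much of the difficulty lies in the comparison principle, because the boundary values need not be attained.

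The proof given here uses none of these results. It needs only Taylor's formula, the contraction mapping theorem and compactness. Its main step is to maximize the difference between the computed values and the true ones, minus a penalty. The penalty is logarithmic, and this removes the need for any continuity estimate.

*Section 2* recalls the interpolators and *Section 3* the control problem. *Section 4* states the theorem and relates the proof to earlier work. *Section 5* notes two practical consequences, and *Section 6* contains the whole proof.

## 2 BARYCENTRIC INTERPOLATORS

For each resolution $\delta>0$, let $\Sigma^\delta\subset\mathbb R^d$ have finitely many points in each bounded set. A *simplex* is a family $(\xi_i)$ of points of $\Sigma^\delta$ with diameter $O(\delta)$. The number of its vertices is bounded independently of $\delta$: it is $d+1$ for linear interpolation and $2^d$ for multi-linear interpolation.

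*Barycentric coordinates* of $x$ in a simplex are weights $p(x|\xi_i)\ge0$ such that

$$\sum_i p(x|\xi_i)=1,\qquad \sum_i p(x|\xi_i)\,\xi_i=x. \tag{1}$$

A function $W$ on $\Sigma^\delta$ is interpolated at $x$ by $\sum_i p(x|\xi_i)W(\xi_i)$. The simplex and the weights need not be unique, and need not depend continuously on $x$.

## 3 THE OPTIMAL CONTROL PROBLEM

Let $\mathcal O\subset\mathbb R^d$ be an open set with $C^2$ boundary, bounded or not, and let $U$ be a compact set of controls. The dynamics $f(x,u)$ and the reinforcements $r(x,u)$ and $R(x)$ are bounded and Lipschitz. We extend them to all $x\in\mathbb R^d$ with the same properties.

Given $x\in\overline{\mathcal O}$ and a measurable control $u(\cdot)$, let $x(t)$ solve $\dot x=f(x,u)$ with $x(0)=x$, and let $t^*\in[0,\infty]$ be its exit time from $\overline{\mathcal O}$. The *value function* is $V(x)=\sup_{u(\cdot)}J(x;u(\cdot))$, where

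$$J(x;u(\cdot))=\int_0^{t^*}\gamma^t r(x(t),u(t))\,dt+\gamma^{t^*}R(x(t^*)) \tag{2}$$

and the last term is absent if $t^*=\infty$. We take $0<\gamma<1$. (For $\gamma=0$ the theorem is immediate: $V=0$ in $\mathcal O$, and each interior update below returns $O(\delta)$.) Put

$$\lambda=\ln(1/\gamma),\qquad H(x,q)=\max_{u\in U}\,[\,q\cdot f(x,u)+r(x,u)\,]. \tag{3}$$

Since the boundary is $C^2$, there is a bounded $\rho\in C^2(\mathbb R^d)$ that is positive in $\mathcal O$, vanishes on $\partial\mathcal O$, and has a nonzero inward gradient there. Let

$$g(x,u)=D\rho(x)\cdot f(x,u).$$

A control $u$ *enters* at $z\in\partial\mathcal O$ if $g(z,u)>0$, and *exits* if $g(z,u)<0$. In these terms, the boundary hypothesis of [MM98] reads as follows.

**Hyp 1.** At every point of $\partial\mathcal O$:

- (a) either all controls exit, or some control enters;
- (b) either all controls enter, or some control exits.

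## 4 THE CONVERGENCE RESULT

Points of $\Sigma^\delta\cap\mathcal O$ are called *interior points*, and the other points of $\Sigma^\delta$ *boundary points*. Let $U^\delta\subset U$ be finite sets with $\sup_{u\in U}\operatorname{dist}(u,U^\delta)\to0$ as $\delta\to0$. For each interior point $\xi$ and each $u\in U^\delta$, we are given a time step $\tau\in[k_1\delta,k_2\delta]$, where $k_1,k_2>0$ are constants, and a simplex $(\xi_i)$ containing

$$\eta=\xi+\tau f(\xi,u).$$

We say that $\xi$ *uses* the vertices of these finitely many simplices.

At step $n$, the algorithm has estimates $\eta_n,\tau_n,r_n$ of $\eta,\tau,r(\xi,u)$, with $\eta_n$ in the same simplex as $\eta$, and an estimate $R_n$ of $R$. It starts from a bounded function $V_0^\delta$. Each step updates some of the points by

$$V_{n+1}^\delta(\xi)=\max_{u\in U^\delta}\Big[\gamma^{\tau_n}\sum_i p(\eta_n|\xi_i)V_n^\delta(\xi_i)+\tau_nr_n\Big]\quad\text{(interior)}, \tag{4}$$

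$$V_{n+1}^\delta(\xi)=R_n(\xi)\quad\text{(boundary)}, \tag{5}$$

and leaves the other values unchanged. *Sweeps* are consecutive blocks of steps, each of which updates every interior point. The first sweep must also update every boundary point.

**Theorem 1** *Assume Hyp 1. Suppose that each interior point is updated infinitely often and each boundary point at least once. Suppose also that, as $\delta\to0$, uniformly in $n,\xi,u,i$,*

$$p(\eta_n|\xi_i)=p(\eta|\xi_i)+o(1),\quad \tau_n=\tau+o(\delta),\quad r_n=r+o(1),\quad R_n=R+o(1). \tag{6}$$

*Then, for every compact $\Omega\subset\mathcal O$,*

$$\lim_{\delta\to0}\ \limsup_{n\to\infty}\ \max_{\Sigma^\delta\cap\Omega}|V_n^\delta-V|=0. \tag{7}$$

*Moreover, there are a constant $M$ and a function $\omega(\delta)\to0$ such that, for small $\delta$, once $m$ sweeps are complete,*

$$\max_{\Sigma^\delta\cap\Omega}|V_n^\delta-V|\le\omega(\delta)+\big(M+\|V_0^\delta\|_\infty\big)\,\gamma^{mk_1\delta/2}. \tag{8}$$

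**Remark 1** Theorem 2 of [MM98] is the case in which the four errors in (6) are $O(\delta)$, $O(\delta^2)$, $O(\delta)$ and $O(\delta)$. One point of its wording needs correction. The parenthesis explaining the limit there chooses the number of iterations independently of $\delta$, which is impossible. Indeed, with $r=1$, $R=0$, $V_0^\delta=0$ and an exact model, we have $V_n^\delta\le nk_2\delta$, whereas $V$ has a positive lower bound on $\Omega$. So the number of iterations must depend on $\delta$, as it does in (7). For uniformly bounded initial values, (8) gives the joint limit whenever $\delta\to0$ and $m\delta\to\infty$.

**Remark 2** The usual route to such a result passes to half-relaxed limits and then invokes a strong comparison principle; see [BS91], [Mun00] and, for a recent semi-Lagrangian scheme, [CPS25]. Here Lemma 3 does the work of both steps. Many of its ingredients are classical:

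- The alternative in Section 6.2 is a discrete form of the relaxed boundary condition of [BP88, Ish89]. Lemma 1 is the usual consistency computation, and Lemma 2 is a standard barrier argument (compare [BP90, Bar94]).
- Doubling the variables between a scheme and its limit goes back to [CL84], and shifting one variable inward to [Son86].
- Penalties on the difference of two distances to the boundary occur in Neumann problems [Bar99, JG08], and concave penalties in regularity theory [IL90].
- The closest idea is that of [IK96], where an entering control acts as an oblique derivative condition for a state constraint problem.

Our contribution is to combine these in the explicit penalty (13). With a shifted quadratic penalty, one must prove that the penalty is small at the maximum, which calls for a separate argument about continuity in an inward direction. With (13), it is enough that the penalty be bounded there, and this is automatic.

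## 5 COMPUTATIONAL ISSUES

The first condition in (6) enters the proof only through $\eta_n=\eta+o(\delta)$. A learned model of the velocity therefore needs to be uniformly consistent, but no rate is required of it. Also, by (8), $O(\delta^{-1}\ln(1/\epsilon))$ sweeps reduce the effect of uniformly bounded initial values below $\epsilon$, whatever the order of the updates.

## 6 PROOF OF THE CONVERGENCE RESULT

Throughout, $\delta$ is small enough that $\tau_n\ge k_1\delta/2$, and $\kappa=\gamma^{k_1\delta/2}$. We often omit the superscript $\delta$.

### 6.1 Two functions that enclose the iterates

If $\xi$ is updated at step $n$, let $T_nW(\xi)$ be the right side of (4) or (5), with $W$ in place of $V_n$. Let $T^+W(\xi)$ and $T^-W(\xi)$ be the supremum and infimum of $T_nW(\xi)$ over these steps. Each of these operators satisfies, for constants $e\ge0$,

$$W\le W'+e\ \text{ at the vertices used by }\xi\quad\Longrightarrow\quad TW(\xi)\le TW'(\xi)+\kappa e. \tag{9}$$

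Thus $T^\pm$ are contractions in the supremum norm. Since $\tau_n|r_n|=O(1-\kappa)$ and $R_n=O(1)$, they preserve a ball $\|W\|_\infty\le M$, with $M$ independent of $\delta$. Their fixed points $W^\pm$ lie in this ball. We enlarge $M>0$ so that it also bounds $|f|$, $|r|$ and $|V|$.

Put $E=M+\|V_0\|_\infty$ and consider the bounds

$$W^-(\xi)-\kappa^mE\le V_n(\xi)\le W^+(\xi)+\kappa^mE. \tag{10}$$

By (9), if they hold with exponent $m$ at the vertices used by $\xi$, an update of $\xi$ makes them hold at $\xi$ with exponent $m+1$. They hold with $m=0$ at $n=0$, and hence for all $n$. At a boundary point they hold for every $m$ after its first update. Induction on $m$ now gives two conclusions: for each $\xi$ and $m$, (10) holds for all large $n$; and (10) holds everywhere once $m$ sweeps are complete.

It remains to compare $W^\pm$ with $V$.

### 6.2 A property shared by the scheme and the value function

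Consider families of functions $W:S^\delta\to[-M,M]$, where $S^\delta$ lies within distance $O(\delta)$ of $\overline{\mathcal O}$. For $V$ we take $S^\delta=\overline{\mathcal O}$. For $W^\pm$ we take the interior points together with the vertices they use. A *near-maximum* of a function is a point where it is within $\delta^2$ of its supremum, and a *near-minimum* is defined likewise.

We call $W$ a *subsolution* if the following holds for every constant $A$. Whenever $\varphi\in C^2(\mathbb R^d)$, $x$ is a near-maximum of $W-\varphi$ on $S^\delta$, and $|D\varphi|,|D^2\varphi|\le A$ on the ball $B(x,1)$, at least one of these alternatives is true:

- **$x$ stops:** $\operatorname{dist}(x,\partial\mathcal O)=O(\delta)$ and $W(x)\le R(x)+o(1)$;
- **$x$ moves:** $\lambda W(x)\le H(x,D\varphi(x))+o(1)$.

The error terms refer to $\delta\to0$, and for fixed $A$ they are uniform in $x$ and $\varphi$. A *supersolution* is defined with near-minima, and with both inequalities on $W(x)$ reversed.

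**Lemma 1** *$W^+$ and $V$ are subsolutions. $W^-$ and $V$ are supersolutions.*

*Proof.* Let $W$ be the function in question, and add a constant to $\varphi$ so that $\varphi(x)=W(x)$. Then $W\le\varphi+\delta^2$ on $S^\delta$ if $x$ is a near-maximum, and $W\ge\varphi-\delta^2$ if it is a near-minimum. Put

$$h(u)=D\varphi(x)\cdot f(x,u)+r(x,u)-\lambda\varphi(x).$$

To move means $\max_U h\ge-o(1)$ in the first case, and $\max_U h\le o(1)$ in the second.

*The scheme.* A boundary point stops, because $W^\pm=R+o(1)$ there. At an interior point $x$, (1) and (6) give

$$\eta_n-\eta=\sum_i[p(\eta_n|\xi_i)-p(\eta|\xi_i)](\xi_i-\eta)=o(\delta).$$

Hence $\sum_ip(\eta_n|\xi_i)(\xi_i-x)=\tau_nf(x,u)+o(\delta)$. Since $|\xi_i-x|=O(\delta)$, Taylor's formula yields

$$\gamma^{\tau_n}\sum_ip(\eta_n|\xi_i)\varphi(\xi_i)+\tau_nr_n=\varphi(x)+\tau_nh(u)+o(\delta). \tag{11}$$

At a near-maximum, $W^+=T^+W^+$ and (11) give $\sup_n\max_{U^\delta}\tau_nh\ge-o(\delta)$. At a near-minimum, $W^-=T^-W^-$ gives $\inf_n\max_{U^\delta}\tau_nh\le o(\delta)$. In both cases $x$ moves, because $\tau_n\ge k_1\delta/2$ and $\max_{U^\delta}h=\max_Uh+o(1)$.

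*The value function.* At a near-maximum, take a control that is optimal to within $\delta^2$. At a near-minimum, take a constant control that maximizes $h$. If the exit time is at most $\delta$, then $\operatorname{dist}(x,\partial\mathcal O)\le M\delta$ and $J=R(x)+O(\delta)$, so $x$ stops. Otherwise, the chain rule gives

$$\int_0^\delta\gamma^tr\,dt+\gamma^\delta\varphi(x(\delta))=\varphi(x)+\int_0^\delta h(u(t))\,dt+O(\delta^2). \tag{12}$$

Let $Q$ be the left side of (12) with $V$ in place of $\varphi$. At a near-maximum, splitting (2) at time $\delta$ gives $V(x)\le Q+\delta^2$, so (12) implies $\max h\ge-O(\delta)$. At a near-minimum, optimizing the control after time $\delta$ gives $V(x)\ge Q$, so (12) implies $\max h\le O(\delta)$. In both cases $x$ moves. ∎

**Lemma 2** *Let $x_\delta\in S^\delta$ tend to $z\in\partial\mathcal O$ along a sequence $\delta\to0$.*

*(i) If $W$ is a subsolution and all controls exit at $z$, then $\limsup W(x_\delta)\le R(z)$.*

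*(ii) If $W$ is a supersolution and some control exits at $z$, then $\liminf W(x_\delta)\ge R(z)$.*

*Proof.* (i) For small $\ell>0$, there is $c>0$ with $g\le-c$ on $B(z,\ell)\times U$. Let $\psi(x)=3M|x-z|^2/\ell^2+C\rho(x)$, with $C$ so large that

$$H(x,D\psi(x))\le 6M^2/\ell-Cc+M<-\lambda M-1\quad\text{on }B(z,\ell).$$

Let $x$ be a near-maximum of $W-\psi$. Since $\psi(x_\delta)\to0$,

$$W(x_\delta)\le W(x)-\psi(x)+o(1).$$

Thus $\psi(x)\le2M+o(1)$. As $\rho$ is bounded, $x$ stays bounded, and therefore $\rho(x)\ge-O(\delta)$. It follows that $x\in B(z,\ell)$ for small $\delta$, and that $W(x_\delta)\le W(x)+o(1)$. By the choice of $C$, the point $x$ cannot move, so it stops. Hence $\limsup W(x_\delta)\le\sup_{B(z,\ell)}R$. Now let $\ell\to0$.

(ii) One exiting control suffices to make $H(x,-D\psi(x))>\lambda M+1$ on $B(z,\ell)$ for large $C$. A near-minimum $x$ of $W+\psi$ satisfies $W(x_\delta)\ge W(x)+\psi(x)-o(1)$. As above, it lies in $B(z,\ell)$ and stops. Hence $\liminf W(x_\delta)\ge\inf_{B(z,\ell)}R$, and we let $\ell\to0$. ∎

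### 6.3 Comparison by a logarithmic penalty

**Lemma 3** *Let $W$ be a subsolution and $Z$ a supersolution. If points $x_\delta$ and $y_\delta$ of their respective domains tend to the same $w\in\mathcal O$ along a sequence $\delta\to0$, then $\limsup\,[W(x_\delta)-Z(y_\delta)]\le0$.*

*Proof.* Suppose that $W(x_\delta)-Z(y_\delta)\ge3\sigma>0$ along a subsequence. Write $\langle a\rangle=\sqrt{1+|a|^2}$ for scalars and vectors.

*The penalty.* Let $\Gamma$ be the part of $\partial\mathcal O$ where all controls enter. By Hyp 1(b), the continuous function $\min_ug(\cdot,u)$ does not vanish on $\partial\mathcal O$, so $\Gamma$ and $\partial\mathcal O\setminus\Gamma$ are both closed. Take a smooth $\chi:\mathbb R^d\to[0,1]$ equal to $1$ near $\Gamma$ and to $0$ near $\partial\mathcal O\setminus\Gamma$. Then fix three positive constants, in this order.

1. Choose $\mu$ with $\mu\langle w\rangle<\sigma$ and $\mu M<\lambda\sigma/2$. Let $B$ be the closed ball of radius $1+2M/\mu$ about the origin, and let $L$ be a Lipschitz constant in $x$ for $f,g,r$ on $B\times U$.
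2. Choose $K$ such that $K\max_ug(z,u)\ge4M$ at every $z\in\partial\mathcal O\cap B$ where not all controls exit. This is possible because these points form a compact set, on which $\max_ug>0$ by Hyp 1(a).
3. Choose $\theta$ with $\theta\ln(1+3K)<\sigma$ and $\theta L(1+K)<\lambda\sigma/2$.

For $0<\varepsilon<\rho(w)$, put

$$a=\frac{x-y}{\varepsilon},\qquad s=2+\frac{\rho(x)-\rho(y)}{\varepsilon},\qquad \Psi=\langle a\rangle+K\langle s\rangle,\qquad b(x)=3M\Big(1-\frac{\rho(x)}{\varepsilon}\Big)_+^3,$$

and define the $C^2$ function

$$\Phi(x,y)=\theta\ln\Psi+\chi(x)b(x)+b(y)+\mu\langle x\rangle. \tag{13}$$

The first term favors pairs in which $y$ is close to $x$ but a little deeper inside $\mathcal O$. The next two are barriers at the boundary. The last is needed only when $\mathcal O$ is unbounded.

Let $(x,y)$ be a near-maximum of $W(x)-Z(y)-\Phi(x,y)$. For fixed $\varepsilon$ we have $\Phi(x_\delta,y_\delta)\to\Phi(w,w)<2\sigma$. So, for small $\delta$,

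$$W(x)-Z(y)\ge\sigma+\Phi(x,y). \tag{14}$$

The four terms of $\Phi$ are nonnegative, so each is at most $2M$. In particular,

$$|x|\le2M/\mu,\qquad |x-y|\le\varepsilon\Psi\le\varepsilon e^{2M/\theta},$$

and $x,y\in B$ when $\varepsilon$ is small.

The point $x$ is a near-maximum of $W-\Phi(\cdot,y)$, and $y$ is a near-minimum of $Z+\Phi(x,\cdot)$. For fixed $\varepsilon$, the first and second derivatives of $\Phi$ within distance $1$ of $B\times B$ are bounded independently of $\delta$. We may therefore choose $\delta=\delta(\varepsilon)\le\varepsilon^2$ in our subsequence so that (14) holds and all the error terms in the definitions of Section 6.2 are at most $\varepsilon^2$.

Now let $\varepsilon\to0$ along a sequence for which $x$ and $y$ converge. Their common limit $z$ lies in $\overline{\mathcal O}\cap B$. The statements below hold for all small $\varepsilon$ in this sequence.

*Step 1: both points move.* If $y$ stopped along a subsequence, we would have $\rho(y)=O(\varepsilon^2)$ and $b(y)\to3M$, contrary to $b(y)\le2M$.

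If $x$ stopped along a subsequence, we would have $z\in\partial\mathcal O$ and $b(x)\to3M$. The bound $\chi(x)b(x)\le2M$ would force $z\notin\Gamma$, so some control would exit at $z$. Lemma 2(ii) would then give $Z(y)\ge R(z)-o(1)\ge W(x)-o(1)$, contrary to (14).

So both points move. To write the resulting inequalities, keep $a,s,\Psi$ at their values at $(x,y)$ and set

$$G(\zeta,u)=\frac{\theta}{\varepsilon\Psi}\Big[\frac{a}{\langle a\rangle}\cdot f(\zeta,u)+K\frac{s}{\langle s\rangle}\,g(\zeta,u)\Big].$$

Then $D_x(\theta\ln\Psi)\cdot f(x,u)=G(x,u)$ and $-D_y(\theta\ln\Psi)\cdot f(y,u)=G(y,u)$. Also $Db\cdot f=-\beta g$, where $\beta=(9M/\varepsilon)(1-\rho/\varepsilon)_+^2\ge0$.

We have $D(\chi b)(x)\cdot f(x,u)\le0$ for every $u$. Indeed, if $z\in\Gamma$, then $\chi=1$ and $\min_u g>0$ near $z$. If $z\notin\Gamma$, then $\chi b$ vanishes on a fixed neighborhood of $z$. Therefore

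$$\lambda W(x)\le\max_u\,[G(x,u)+r(x,u)]+\mu M+o(1), \tag{15}$$

$$\lambda Z(y)\ge\max_u\,[G(y,u)+\beta(y)g(y,u)+r(y,u)]-o(1). \tag{16}$$

*Step 2: $\beta(y)=0$.* Otherwise $\rho(y)<\varepsilon$ along a subsequence, and so $z\in\partial\mathcal O$. Not all controls exit at $z$, since the two parts of Lemma 2 would then contradict (14). By the choice of $K$, some control $v$ satisfies $Kg(z,v)\ge4M$, and hence $Kg(y,v)\ge3M$.

Since $\rho(x)\ge-O(\varepsilon^2)$ and $\rho(y)<\varepsilon$, we have $s\ge1-o(1)$, so $s/\langle s\rangle\ge1/2$. Consequently

$$G(y,v)\ge\frac{\theta}{\varepsilon\Psi}\Big(-M+\frac{3M}{2}\Big)\ge\frac{\theta M}{2\varepsilon}\,e^{-2M/\theta}\longrightarrow\infty.$$

As $\beta(y)g(y,v)\ge0$, and $Z$ and $r$ are bounded, this contradicts (16).

*Step 3: subtraction.* Since $|x-y|\le\varepsilon\Psi$, for every $u$ we have

$$|G(x,u)-G(y,u)|\le\frac{\theta}{\varepsilon\Psi}\,L(1+K)\,|x-y|\le\theta L(1+K).$$

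Subtract (16) from (15), and use (14), Step 2 and $|r(x,u)-r(y,u)|\le L|x-y|\to0$. In the limit we obtain

$$\lambda\sigma\le\theta L(1+K)+\mu M<\lambda\sigma,$$

which is a contradiction. ∎

### 6.4 Proof of Theorem 1

Let $\omega(\delta)$ be the largest of $0$, $\max_{\Sigma^\delta\cap\Omega}(W^+-V)$ and $\max_{\Sigma^\delta\cap\Omega}(V-W^-)$. Suppose that $\omega(\delta)$ does not tend to $0$. Since $\Omega$ is compact, there is a sequence of points $\xi_\delta\in\Sigma^\delta\cap\Omega$ tending to some $w\in\Omega$, along which $W^+-V$ or $V-W^-$ stays above a positive constant. By Lemma 1, this contradicts Lemma 3 for the pair $(W^+,V)$ or the pair $(V,W^-)$. Hence $\omega(\delta)\to0$.

Wherever (10) holds on $\Sigma^\delta\cap\Omega$, it gives $|V_n-V|\le\omega(\delta)+\kappa^mE$. This proves (8). Since $\Sigma^\delta\cap\Omega$ is finite, for each $m$ the same bound holds on all of it for large $n$. Letting $m\to\infty$ gives $\limsup_n\max_{\Sigma^\delta\cap\Omega}|V_n-V|\le\omega(\delta)$, which proves (7). ∎

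**Remark 3** Lemma 3 with $W=Z=V$ shows that $V$ is continuous in $\mathcal O$. This fact is an input to the proof in [MM98], and here it is a consequence.

## FUTURE WORK

Estimate (8) is explicit in the number of sweeps, but we have not given a rate for $\omega(\delta)$. A natural next step is to replace $\ln\Psi$ by a small power of $\Psi$ and keep track of its second derivatives, with the aim of an algebraic rate under Hyp 1.
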